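\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Exact Sample Threshold for Local Convergence of Subgradient Descent for Amplitude Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a real $n$-dimensional signal from the magnitudes of $m$ Gaussian measurements by subgradient descent on the amplitude least squares objective. Local linear convergence is known when $m\geqslant Cn$ for an unspecified constant $C$. We prove that the exact threshold is $m/n=2$. Above it, the iteration converges linearly, up to the noise level, from every point of a dimension-free ball around the signal. The largest such ball has radius of order $(m/n-2)^3$ near the threshold. For $1<m/n<2$, the iteration started from any fixed point at small relative distance $\rho$ stalls forever at distance of order $\rho^{3/2}$. We also find the exact threshold for truncated gradients, which can be brought arbitrarily close to the information-theoretic limit $m/n=1$. The convergence proofs rest on a one-sided matrix inequality over the sign patterns that can occur near the signal.
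\end{abstract}

\section{Introduction}

Let $x_*\in\R^n$ be an unknown nonzero signal, observed through
\[
y:=|Ax_*|+\eta ,
\]
where $A\in\R^{m\times n}$ has rows $a_1,\dots,a_m$ and $\eta\in\R^m$ is noise. Finding $\pm x_*$ is the real phase retrieval problem. We call $A$ \emph{Gaussian} if its entries are i.i.d.\ $\N(0,1/m)$. Our subject is the Amplitude Flow objective
\[
f(x):=\tfrac12\big\||Ax|-y\big\|^2
\]
and the subgradient iteration $x_{t+1}=x_t-\alpha v_t$, where $v_t$ belongs to the Clarke subdifferential $\partial f(x_t)$. Errors are measured by $\dist(x,x_*):=\min_\pm\|x\pm x_*\|$.

Local linear convergence from $O(n)$ Gaussian measurements was proved by Zhang, Zhou, Liang and Chi \cite{RWF}, and for a truncated iteration by Wang, Giannakis and Eldar \cite{TAF}. Our starting point is the main theorem of Hand, Leong and Voroninski \cite{HLV}. It assumes that $m\geqslant Cn$, that $0<\alpha\leqslant1$, and that $\dist(x_0,x_*)$ and $\|\eta\|$ are at most small constant multiples of $\|x_*\|$. It concludes that
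\begin{equation}\label{eq:HLV}
\dist(x_t,x_*)\leqslant(1-\alpha/2)^t\dist(x_0,x_*)+4\|\eta\|
\end{equation}
with probability at least $1-3e^{-c_1m}-me^{-c_2n}$. In these works $C$ is a sufficiently large constant. The concentration condition used in \cite{HLV} implies $\|A^\T A-I\|\leqslant10^{-3}$, which in high dimension requires $m/n$ to be in the millions.

Other work treats smoothed or overparametrized objectives \cite{CHLW,McRae} and uninformed initialization \cite{TV,LPXH}, with sample sizes given up to constant or logarithmic factors. Exact constants are known for spectral estimators \cite{MM} and for approximate message passing \cite{MXM,CSX}. Gaussian comparison inequalities have been used to track iterations that draw fresh samples at each step \cite{CPT}. Stojnic \cite{Sto} uses them to bound the minimum of $f$ at prescribed norm and overlap, and predicts from this profile a phase transition for descent methods. Spurious minima of a different nonsmooth loss, far from the signal, are found in \cite{WDJ}. To our knowledge, the number of measurements that subgradient descent on $f$ actually needs has not been determined.

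In this paper, we show that for local convergence this number is $2n$. Put $\kappa:=n/m$ and
\[
L:=(1+\sqrt\kappa)^2,\qquad
\mu:=\begin{cases}(1-\sqrt\kappa)^2&\text{if }\kappa\leqslant1/4,\\ 1/2-\kappa&\text{if }\kappa>1/4.\end{cases}
\]
Thus $\mu>0$ exactly when $m>2n$. Our main convergence result is the following.

\begin{theorem}\label{thm:main}
Fix $x_*\neq0$. Let $A$ be Gaussian with $m>2n$, let $0<\eps<\mu$, and set $\rho:=\frac14(\eps/40)^3$. With probability at least $1-9\exp(-\eps^2m/1600)$, the following holds for all $\alpha$, $x_0$ and $\eta$. If $0<\alpha<2/(L+\eps)$, so that
\[
q:=\max\{1-\alpha(\mu-\eps),\ \alpha(L+\eps)-1\}<1,
\]
and if $\dist(x_0,x_*)\leqslant\rho\|x_*\|$ and $\|\eta\|\leqslant\frac{1-q}{2\alpha}\rho\|x_*\|$, then for all $t\geqslant1$,
\[
\dist(x_t,x_*)\leqslant q^t\dist(x_0,x_*)+\frac{2\alpha}{1-q}\|\eta\|.
\]
\end{theorem}

\noindent With $\eps=\mu/2$, the probability tends to one as soon as $(m-2n)/\sqrt n\to\infty$. For $m\geqslant4n$, the rate $q$ is, up to $\eps$, that of gradient descent on the linear problem in which all signs are known. For $m\geqslant20n$ and $\eps=0.002$, we have $q\leqslant1-\alpha/2$ for all $\alpha\leqslant1$. Hence \eqref{eq:HLV} itself holds with $C=20$, and without the term $me^{-c_2n}$.

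The next two theorems show that the threshold and the cubic radius are both sharp. We write w.h.p.\ for ``with probability tending to one as $n\to\infty$, all other parameters being fixed''.

\begin{theorem}\label{thm:stall}
Let $A$ be Gaussian with $m/n\to\delta\in(1,2)$, let $\eta=0$, and fix $0<\alpha<2/(1+\delta^{-1/2})^2$. There are $\rho_0,c,C>0$, depending only on $\delta$ and $\alpha$, with the following property. Fix $0<\rho\leqslant\rho_0$, and let $x_*\neq0$ and $x_0$ be any deterministic vectors with $\dist(x_0,x_*)=\rho\|x_*\|$. Then w.h.p.\ the iterates converge to a point $x_\infty$ with
\[
c\rho^{3/2}\|x_*\|\leqslant\dist(x_\infty,x_*)\leqslant C\rho^{3/2}\|x_*\|.
\]
\end{theorem}

\begin{theorem}\label{thm:radius}
There is an absolute constant $c_0>0$ with the following property. Fix $x_*\neq0$ and $0<s\leqslant c_0$. Let $A$ be Gaussian with $m/n\to\delta\in[2,2+c_0s]$, and let $\eta=0$. Then w.h.p.\ $f$ has a strict local minimizer $\bar x$, near which it is smooth, with $f(\bar x)>0$ and $\|\bar x-x_*\|\leqslant20s^3\|x_*\|$.
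\end{theorem}

\noindent The iteration started at $\bar x$ never moves. So no dimension-free ball of convergence exists at $\delta=2$, and by Theorem~\ref{thm:main} the largest one has relative radius $\Theta((\delta-2)^3)$ as $\delta\downarrow2$.

Finally, we consider the truncation rule of \cite{TAF}. For $\tau\in[0,1)$, it replaces the subgradient at $x$ by
\begin{equation}\label{eq:dir}
v=\sum_{i=1}^m\one_{\{|\langle a_i,x\rangle|\geqslant\tau y_i\}}\big(\langle a_i,x\rangle-\sigma_iy_i\big)a_i .
\end{equation}
Here $\sigma_i$ is the sign of $\langle a_i,x\rangle$, or any number in $[-1,1]$ if $\langle a_i,x\rangle=0$. For $b\in[0,1]$ and $\kappa\leqslant1$, define
\begin{equation}\label{eq:mu}
\mu(b):=\min_{0\leqslant p\leqslant1}\big[(1-p\sqrt\kappa)^2-b\kappa(1-p^2)\big]
=\begin{cases}(1-\sqrt\kappa)^2&\text{if }\sqrt\kappa\leqslant\frac1{1+b},\\[2pt] b\big(\frac1{1+b}-\kappa\big)&\text{otherwise.}\end{cases}
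\end{equation}
Then $\mu(1)=\mu$, and $\mu(b)>0$ exactly when $m>(1+b)n$.

\begin{theorem}\label{thm:trunc}
Fix $x_*\neq0$ and $\tau\in[0,1)$, let $b:=(1-\tau)/(1+\tau)$, and let $A$ be Gaussian. Consider the iteration with directions \eqref{eq:dir}.
\begin{enumerate}
\item[(a)] If $m>2n/(1+\tau)$, the statement of Theorem~\ref{thm:main} holds with $\mu(b)$ in place of $\mu$ and with $\rho:=\frac{1-\tau}4(\eps/40)^3$.
\item[(b)] If $\eta=0$ and $m/n\to\delta\in(1,2/(1+\tau))$, then w.h.p.\ the iteration has a fixed point other than $x_*$ at distance $o(\|x_*\|)$ from $x_*$.
\end{enumerate}
\end{theorem}

\noindent For every ratio $m/n>1$, any $\tau\geqslant2\sqrt\kappa-1$ therefore gives local convergence at the rate of the problem with known signs. The ratio $1$ is a limit for every method, since for $m\leqslant n$ and $n\geqslant2$ the data do not determine $\pm x_*$.

We now explain where the number $2$ comes from. Let $\eta=0$, $\|x_*\|=1$ and $u:=Ax_*$, and let $P$ be the orthogonal projection onto the range of $A$. Suppose that every sign is guessed correctly except the $i$-th. The least squares fit $x$ to these signs has $\langle a_i,x\rangle=(1-2P_{ii})u_i$, and $P_{ii}\approx n/m$. The wrong sign thus corrects itself when $m>2n$ and sustains itself when $m<2n$. This is a different mechanism from the injectivity threshold $2n-1$ of \cite{BCE}, since $n+1$ measurements already determine a fixed signal almost surely.

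For Theorem~\ref{thm:main} we must handle many wrong signs at once. Within distance $\rho$ of $x_*$, only $\exp(O(\rho^{2/3}m))$ sets of wrong signs can occur. A union bound over them changes the relevant eigenvalue by $O(\rho^{1/3})$, which explains the cubic radius. In Theorem~\ref{thm:stall}, the initial error creates about $\rho m$ wrong signs, on entries of size $\rho/\sqrt m$. Their total squared size is about $\rho^3$. The difficulty is to exclude a slow cascade that repairs them over an unbounded time. We do this with a maximal inequality whose constant does not depend on the number of steps.

\paragraph{Discussion.}
In Theorems~\ref{thm:main} and~\ref{thm:trunc}(a), the starting point may depend on the data. Suitable starting points can be computed. For noiseless data, a signal of known norm, and a fixed ratio $m/n$ above a constant $\delta_{\rm str}\approx1.13$, randomly initialized message passing w.h.p.\ reaches any fixed correlation below one within $O(\log n)$ steps \cite[Theorem 2.1]{CSX}. After rescaling, such an iterate meets our hypothesis on $x_0$.

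Our sharp thresholds concern a fixed signal. The proof in \cite{HLV} covers all signals at once, and Proposition~\ref{prop:unif} gives a guarantee of that kind for $m\geqslant20n$; we do not claim that $20$ is optimal there. We have not optimized the numerical factor in $\rho$, and for large $m/n$ the ball in \cite{RWF} is bigger than ours.

\section{Proof Technique}

As in \cite{HLV}, we isolate a deterministic property of $A$ that implies convergence, and then verify it for Gaussian matrices. For $S\subseteq[m]:=\{1,\dots,m\}$, let $A_S$ be the submatrix of rows indexed by $S$.

\begin{definition}
The matrix $A$ satisfies the \textbf{Sign Flip Condition (SFC)} at $x_*$ with parameters $(b,r,\nu,\Lambda)$ if $A^\T A\preceq\Lambda I$ and
\[
A_{S^c}^\T A_{S^c}-b\,A_S^\T A_S\succeq\nu I\qquad\text{for all $S$ with }\|A_Sx_*\|\leqslant r\|x_*\|.
\]
\end{definition}

\noindent Conditions that compare a small set of rows with its complement are familiar from robust regression \cite{BJK}. The SFC involves only rows that are nearly orthogonal to $x_*$, and it does not require $A$ to be close to an isometry.

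The following lemma, proved in Section~\ref{sec:structure}, connects the SFC to the iteration. It builds on the observation, used in \cite{RWF,TAF,HLV}, that a wrong sign at $x$ forces $|\langle a_i,x_*\rangle|\leqslant|\langle a_i,x-x_*\rangle|$.

\begin{lemma}\label{lem:structure}
Let $\tau\in[0,1)$ and $b=(1-\tau)/(1+\tau)$. Let $v$ be a direction \eqref{eq:dir} at $x=x_*+h$; for $\tau=0$ this includes every $v\in\partial f(x)$. Then
\[
v=A^\T DAh+A^\T\xi ,
\]
where $\|\xi\|\leqslant\|\eta\|$ and $D$ is diagonal with entries in $[-b,1]$. Moreover, $D_{ii}=1$ outside a set $S$ with $(1-\tau)\|A_Sx_*\|\leqslant\|Ah\|+\|\eta\|$.
\end{lemma}

\begin{theorem}[Deterministic convergence]\label{thm:det}
Let $\tau$ and $b$ be as in Lemma~\ref{lem:structure}. Suppose $A$ satisfies the SFC at $x_*$ with parameters $(b,r,\nu,\Lambda)$, where $0<\nu\leqslant\Lambda\leqslant4$. Let $0<\alpha<2/\Lambda$, $q:=\max\{1-\alpha\nu,\alpha\Lambda-1\}$ and $\rho:=(1-\tau)r/4$. If $\dist(x_0,x_*)\leqslant\rho\|x_*\|$ and $\|\eta\|\leqslant\frac{1-q}{2\alpha}\rho\|x_*\|$, then the iteration with directions \eqref{eq:dir} obeys
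\[
\dist(x_t,x_*)\leqslant q^t\dist(x_0,x_*)+\frac{2\alpha}{1-q}\|\eta\|\qquad\text{for all }t\geqslant1 .
\]
\end{theorem}

\begin{proof}
By scaling and symmetry, assume $\|x_*\|=1$ and $\dist(x_0,x_*)=\|x_0-x_*\|$. Put $h_t:=x_t-x_*$. Since $1-q\leqslant4\alpha$, we have $\|\eta\|\leqslant2\rho$. Suppose $\|h_t\|\leqslant\rho$. Then $\|Ah_t\|+\|\eta\|\leqslant4\rho$, so the set in Lemma~\ref{lem:structure} has $\|A_Sx_*\|\leqslant r$. Hence
\[
\nu I\preceq A_{S^c}^\T A_{S^c}-bA_S^\T A_S\preceq A^\T DA\preceq\Lambda I ,
\]
and so $\|I-\alpha A^\T DA\|\leqslant q$. It follows that
\[
\|h_{t+1}\|\leqslant q\|h_t\|+2\alpha\|\eta\|\leqslant\rho .
\]
By induction this holds for every $t$. Summing the geometric series gives the claim.
\end{proof}

\begin{proposition}\label{prop:gauss}
Fix $x_*\neq0$, $b\in[0,1]$ and $0<\eps\leqslant1$. Let $A$ be Gaussian with $m\geqslant n$. With probability at least $1-9\exp(-\eps^2m/1600)$, it satisfies the SFC at $x_*$ with parameters $\big(b,(\eps/40)^3,\mu(b)-\eps,L+\eps\big)$.
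\end{proposition}

\noindent If $\eps<\mu(b)$, then $L+\eps\leqslant L+(1-\sqrt\kappa)^2\leqslant4$. Thus Proposition~\ref{prop:gauss} and Theorem~\ref{thm:det} prove Theorem~\ref{thm:trunc}(a), and the case $\tau=0$ is Theorem~\ref{thm:main}. The next proposition lets us apply Theorem~\ref{thm:det} to all signals on a single event.

\begin{proposition}\label{prop:unif}
There are absolute constants $r,c,C>0$ such that, if $A$ is Gaussian and $m\geqslant20n$, then with probability at least $1-Ce^{-cm}$ the SFC with parameters $(1,r,10^{-3},3/2)$ holds at every $x_*\neq0$.
\end{proposition}

\section{Proofs}

We prove the results of Section 2 first, and then the lower bounds. Throughout, $\|x_*\|=1$ and $u:=Ax_*$. For $z\in\R^m$, the vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. We call $\omega(S):=\|u_S\|^2$ the \emph{mass} of $S$. The principal submatrix of $K$ on $S$ is $K_{SS}$, the orthogonal projection onto a subspace $E$ is $P_E$, and $Z$ is a standard normal variable.

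We use two standard Gaussian facts. In both, $G\in\R^{p\times n}$, $g\in\R^p$ and $g'\in\R^n$ have independent $\N(0,1)$ entries.
\begin{enumerate}
\item[(G1)] (See \cite{Ver}.) Each of the events $\|G\|>\sqrt p+\sqrt n+t$, \ $\sigma_{\min}(G)<\sqrt p-\sqrt n-t$, \ $\|g\|>\sqrt p+t$ and $\|g\|<\sqrt p-1-t$ has probability at most $e^{-t^2/2}$.
\item[(G2)] (Gordon's comparison \cite{Gor}, in the form of \cite[Theorem 3]{TOH}.) For continuous $\psi$ and $z\in\R$,
\[
\Pro\Big(\min_{\|h\|=1}\big[\|Gh\|+\psi(h)\big]<z\Big)\leqslant2\,\Pro\Big(\|g\|+\min_{\|h\|=1}\big[\langle g',h\rangle+\psi(h)\big]\leqslant z\Big).
\]
\end{enumerate}

\subsection{Structure of the subgradients}\label{sec:structure}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
We have $f(x)=\frac12\|Ax\|^2-\sum_iy_i|\langle a_i,x\rangle|+\frac12\|y\|^2$. The Clarke subdifferential of a sum lies in the sum of the subdifferentials \cite{Cla}, so every subgradient has the form \eqref{eq:dir} with $\tau=0$.

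Let $w:=Ax$ and $d:=Ah=w-u$, and let $\phi_i$ be the coefficient of $a_i$ in \eqref{eq:dir}. The set
\[
S:=\{i:(1-\tau)|u_i|\leqslant|d_i|+|\eta_i|\}
\]
obeys the stated bound. It suffices to show that $\phi_i$ is always within $|\eta_i|$ of the segment joining $d_i$ and $-bd_i$, and within $|\eta_i|$ of $d_i$ if $i\notin S$. Replacing $a_i$ by $-a_i$ if necessary, assume $u_i\geqslant0$, so that $y_i=u_i+\eta_i$.

A discarded term has $\phi_i=0$, which lies on the segment. A retained term with $w_i>0$ has $\phi_i=d_i-\eta_i$. Every $i\notin S$ is of this second kind, because
\[
w_i\geqslant u_i-|d_i|>\tau u_i+|\eta_i|\geqslant\max\{\tau y_i,0\}.
\]
It remains to consider a retained term with $w_i\leqslant0$. Here $d_i=-(|w_i|+u_i)\leqslant0$ and
\[
d_i-|\eta_i|\leqslant\phi_i\leqslant|y_i|-|w_i| .
\]
If $y_i<0$, the right side is at most $|\eta_i|$. If $y_i\geqslant0$, the inequality $|w_i|\geqslant\tau y_i$ rearranges to $y_i-|w_i|\leqslant b(y_i+|w_i|)$, which is at most $-bd_i+|\eta_i|$.
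\end{proof}

\subsection{Gaussian matrices satisfy the SFC}

\subsubsection{Proof of Proposition~\ref{prop:gauss}}

Put $s:=\eps/40$. We may assume $ms^2\geqslant1$, since otherwise the probability bound is empty. By (G1), $\|A\|^2\leqslant(1+\sqrt\kappa+\sqrt2s)^2\leqslant L+\eps$ except with probability $e^{-ms^2}$.

\paragraph{Step 1: Counting the admissible sets.}
Let $\mathcal F:=\{S:\|u_S\|\leqslant s^3\}$. Since $\one_{\{S\in\mathcal F\}}\leqslant\exp(ms^2-ms^{-4}\|u_S\|^2)$ and $\E e^{-Z^2/s^4}=(1+2s^{-4})^{-1/2}\leqslant s^2$, we have
\begin{equation}\label{eq:count}
\E|\mathcal F|\leqslant e^{ms^2}(1+s^2)^m\leqslant e^{2ms^2}.
\end{equation}
So $|\mathcal F|\leqslant e^{3ms^2}$ except with probability $e^{-ms^2}$. The family $\mathcal F$ is closed under taking subsets. On this event every $S\in\mathcal F$ therefore has $|S|\leqslant\log_2|\mathcal F|\leqslant5ms^2$.

\paragraph{Step 2: A single set.}
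Fix $S$ of size $k\leqslant5ms^2$, and condition on a value of $u_S$ with $\|u_S\|\leqslant s^3$. The matrix $A_S(I-x_*x_*^\T)$ is independent of $u_S$. By (G1), except with conditional probability $e^{-3ms^2}$,
\begin{equation}\label{eq:AS}
\|A_S\|\leqslant s^3+\sqrt\kappa+\sqrt5s+\sqrt6s\leqslant\sqrt\kappa+5s .
\end{equation}
Now condition on all of $A_S$, and let $E$ be its row space. Apply (G2) to $G=\sqrt mA_{S^c}$ with $\psi(h)=\sqrt n\|P_{E^\perp}h\|$. For unit $h$,
\[
\|g\|+\langle g',h\rangle+\psi(h)\geqslant\|g\|-\|P_Eg'\|-(\|g'\|-\sqrt n)_+ .
\]
By (G1), except with probability $3e^{-3ms^2}$, the right side is at least
\[
\sqrt{m-k}-1-\sqrt k-3s\sqrt{6m}\geqslant\sqrt m\big(1-(2\sqrt5+1+3\sqrt6)s\big)>\sqrt m(1-13s).
\]
Hence, except with conditional probability $6e^{-3ms^2}$,
\begin{equation}\label{eq:ASc}
\|A_{S^c}h\|\geqslant1-\sqrt\kappa\,\|P_{E^\perp}h\|-13s\qquad\text{for all unit }h .
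\end{equation}
Write $p:=\|P_{E^\perp}h\|$. Since $A_Sh=A_SP_Eh$, the bounds \eqref{eq:AS} and \eqref{eq:ASc} give
\[
\|A_{S^c}h\|^2-b\|A_Sh\|^2\geqslant(1-p\sqrt\kappa)^2-26s-b\kappa(1-p^2)-11s\geqslant\mu(b)-\eps .
\]

\paragraph{Step 3: All admissible sets.}
For $|S|\leqslant5ms^2$, the probability that $S\in\mathcal F$ and that \eqref{eq:AS} or \eqref{eq:ASc} fails is at most $7e^{-3ms^2}\Pro(S\in\mathcal F)$. By \eqref{eq:count}, these probabilities sum to at most $7e^{-ms^2}$. Together with the two earlier exceptional events, this gives $9e^{-ms^2}$. \qed

\subsubsection{Proof of Proposition~\ref{prop:unif}}

We may assume that $m$ is large. By (G1), $\frac12I\preceq A^\T A\preceq\frac32I$ except with probability $2e^{-cm}$; we work on this event. Let $k:=\lceil0.0501m\rceil$. Suppose $\|A_Sx\|\leqslant r$ for a unit vector $x$ and a set of size $k$. Then $\|A_Sx'\|\leqslant3r$ for some $x'$ in a fixed $r$-net of the sphere with at most $(3/r)^n$ points. Bounding the Gaussian density by its maximum shows that this has probability at most $2^m(3/r)^n(Cr)^k$. Since $k-n\geqslant10^{-4}m$, this is at most $e^{-m}$ for a small absolute constant $r$. So only sets with $|S|<k$ occur in the SFC, whatever the signal.

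Let $\mathcal K$ consist of the unit vectors $z\in\R^m$ with $\|z_S\|^2\geqslant0.499$ for some $S$ of size $k$. For $g\sim\N(0,I_m)$, $|S|=k$ and $t=1.96$, we have $\|g_S\|^2\leqslant kt^2+\sum_i(g_i^2-t^2)_+$. Also $0.0501t^2+\E(Z^2-t^2)_+<0.2796$. With probability tending to one as $m\to\infty$, it follows that $\|g_S\|^2\leqslant0.28\|g\|^2$ for all such $S$. In that case
\[
\sup_{z\in\mathcal K}\langle g,z\rangle\leqslant\big(\sqrt{0.499\cdot0.28}+\sqrt{0.501\cdot0.72}\big)\|g\|\leqslant0.9744\|g\| .
\]
Thus $w:=\E\sup_{z\in\mathcal K}\langle g,z\rangle\leqslant0.9745\sqrt m$ for large $m$, whereas $\sqrt{m-n}\geqslant0.9746\sqrt m$.

Gordon's escape theorem \cite{Gor} states that a uniformly random subspace of codimension $p$ misses $\mathcal K$ with probability at least $1-3.5\exp(-(\sqrt p-1-w)^2/18)$, provided $w<\sqrt p-1$. So the range of $A$ misses $\mathcal K$ except with probability $Ce^{-cm}$. Then for all $|S|\leqslant k$ and all $h$,
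\[
\|A_{S^c}h\|^2-\|A_Sh\|^2\geqslant0.002\|Ah\|^2\geqslant10^{-3}\|h\|^2 .\tag*{\qed}
\]

\subsection{Spurious fixed points near the signal}

From now on $\eta=0$. All the lower bounds use the following estimate.

\begin{lemma}\label{lem:sparse}
Let $K$ be a random symmetric $m\times m$ matrix whose law is invariant under orthogonal conjugation, with $\tr K=0$ and $\|K\|\leqslant1$. For each $j\geqslant1$, with probability at least $1-2m^{-j}$,
\[
\|K_{SS}\|\leqslant C\sqrt j\,(|S|/m)^{1/4}\qquad\text{for all }S\subseteq[m],
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Fix a unit vector $z$. Given the spectrum of $K$, the variable $\langle z,Kz\rangle$ is distributed as a centered $2$-Lipschitz function of a uniform point on the sphere. Hence $\Pro(|\langle z,Kz\rangle|>t)\leqslant2e^{-cmt^2}$. For each of the at most $(em/k)^k$ sets of size $k$, take a $1/4$-net of the unit sphere of $\R^S$ with at most $9^k$ points. The norm $\|K_{SS}\|$ is at most twice the maximum of $|\langle z,Kz\rangle|$ over this net. With $t^2=C'j(k/m)\log(em/k)$ and $C'$ large, the union bound for size $k$ is at most $2(em/k)^{-2jk}\leqslant2m^{-2j}$. Sum over $k$, and use $p\log(e/p)\leqslant2\sqrt p$.
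\end{proof}

Let $P:=A(A^\T A)^{-1}A^\T$. Lemma~\ref{lem:sparse}, applied to $P-\kappa I$, shows that
\begin{equation}\label{eq:P}
\max_{i,j}|(P-\kappa I)_{ij}|\to0\quad\text{in probability.}
\end{equation}
For $T\subseteq[m]$, let $x_T$ minimize $\|Ax-(u-2u_T)\|^2$. This is the least squares fit with the signs in $T$ reversed, and
\begin{equation}\label{eq:xT}
Ax_T=u-2Pu_T,\qquad\|x_T-x_*\|\leqslant2\|u_T\|/\sigma_{\min}(A).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:trunc}(b)]
Let $i$ minimize $|u_i|$, and take $x=x_{\{i\}}$. By \eqref{eq:P} and \eqref{eq:xT}, we have $(Ax)_i/u_i\to1-2/\delta<-\tau$, while $(Ax)_j/u_j\to1$ uniformly over $j\neq i$. So w.h.p.\ no term of \eqref{eq:dir} is discarded, and only the $i$-th sign is wrong. The normal equations then give $v=0$. Finally, $0<\|x-x_*\|\leqslant2|u_i|/\sigma_{\min}(A)\to0$.
\end{proof}

For $\delta>2$ a single wrong sign corrects itself, and we need many that support one another. We find them by maximizing a potential.

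\begin{lemma}\label{lem:potential}
Suppose $A$ has rank $n$ and no $u_i$ vanishes. Let $\theta_1,\dots,\theta_m$ satisfy $|\theta_i-1|<P_{ii}$, and let $T$ maximize
\[
\Psi(T):=\|Pu_T\|^2-\sum_{i\in T}\theta_iu_i^2 .
\]
Then $f$ is smooth near $x_T$ and has a strict local minimum there.
\end{lemma}

\begin{proof}
For $i\in T$, the inequality $\Psi(T)\geqslant\Psi(T\setminus\{i\})$ gives $2u_i(Pu_T)_i\geqslant(\theta_i+P_{ii})u_i^2>u_i^2$. For $i\notin T$, the inequality $\Psi(T)\geqslant\Psi(T\cup\{i\})$ gives $2u_i(Pu_T)_i\leqslant(\theta_i-P_{ii})u_i^2<u_i^2$. By \eqref{eq:xT}, $u_i(Ax_T)_i$ is negative on $T$ and positive off $T$. So near $x_T$, the function $f$ equals the strictly convex quadratic $\frac12\|Ax-(u-2u_T)\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Assume $s\leqslant1/2$ and $\delta\in[2,3]$. All limits below are in probability. Let $S_0:=\{i:\sqrt m|u_i|\leqslant s^2\}$, and let $S_1$ and $S_2$ be its odd and even elements. Put $M_j:=\E[|Z|^j\one_{\{|Z|\leqslant s^2\}}]$. Then $M_1\geqslant cs^4$, $cs^6\leqslant M_2<s^6$, and $\omega(S_0)\to M_2$.

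We first find $T'\subseteq S_0$ on which $P$ is larger than typical. The construction is greedy, in the spirit of the spin glass bound in \cite{ALR}. Let $w_1,w_2$ be the Gram--Schmidt orthonormalization of $u,u_{S_1}$. Given $u$, the range of $A$ is spanned by $u$ and a uniformly random $(n-1)$-dimensional subspace of $u^\perp$. Hence $\beta:=\|Pw_2\|^2\to1/\delta$, and $Pw_2=\beta w_2+\sqrt{\beta(1-\beta)}\,w_3$ with $w_3$ uniform on the unit sphere of $\{w_1,w_2\}^\perp$. Moreover,
\[
P=w_1w_1^\T+ww^\T+P',\qquad w:=\sqrt\beta\,w_2+\sqrt{1-\beta}\,w_3 ,
\]
where, given $(u,\beta,w_3)$, the matrix $P'$ is a uniformly random projection of rank $n-2$ in $\{w_1,w_2,w_3\}^\perp$. Using auxiliary randomness independent of $A$, we may write $w_3$ as the normalized projection onto $\{w_1,w_2\}^\perp$ of a vector $\xi\sim\N(0,I_m/m)$ independent of $u$. Then $\|w_3-\xi\|\to0$.

Set $T':=S_1\cup\{i\in S_2:u_i\xi_i>0\}$, $z:=u_{T'}$ and $z_j:=\langle z,w_j\rangle$. By the law of large numbers,
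\[
\|z\|^2\to\frac{3M_2}4,\qquad z_2\to\sqrt{\frac{M_2}2}\,\frac{1-3M_2/4}{\sqrt{1-M_2/2}}\geqslant cs^3,\qquad z_3\to\frac{M_1}{2\sqrt{2\pi}}\geqslant cs^4 .
\]
Since $z$ and $P'$ are conditionally independent, $\|P'z\|^2=\kappa(\|z\|^2-z_1^2-z_2^2-z_3^2)+o(1)$. Therefore
\[
\|Pz\|^2-\kappa\|z\|^2=(1-\kappa)z_1^2+2\sqrt{\kappa(1-\kappa)}\,z_2z_3+(1-2\kappa)z_3^2+o(1)\geqslant cs^7+o(1).
\]
So w.h.p.\ $\|Pz\|^2\geqslant(\kappa+c_1s)\|z\|^2$, for an absolute constant $c_1\in(0,1/2]$.

Take $c_0:=c_1$. Let $\theta_i:=1-\kappa+c_1s/3$ on $S_0$, and $\theta_i:=5/4$ elsewhere. By \eqref{eq:P}, Lemma~\ref{lem:potential} applies w.h.p. Since $1-2/\delta\leqslant c_1s/2$, we also have
\[
\Psi(T')\geqslant(2\kappa-1+2c_1s/3)\|z\|^2>0 .
\]
A maximizer $T$ is thus nonempty, and
\[
0<\Psi(T)\leqslant\omega(T\cap S_0)-\tfrac14\omega(T\setminus S_0).
\]
Hence $\omega(T)\leqslant5\omega(S_0)\leqslant5s^6$, and in particular $T\neq[m]$. As $\sigma_{\min}(A)\geqslant1/4$ w.h.p., \eqref{eq:xT} gives $\|x_T-x_*\|\leqslant20s^3$. Finally, given $u$, the range of $A$ almost surely contains none of the vectors $u-2u_T$ with $\emptyset\neq T\neq[m]$. So $f(x_T)>0$.
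\end{proof}

\subsection{Stalling below the threshold}

We prove Theorem~\ref{thm:stall}. In this section, constants depend only on $\delta$ and $\alpha$, and $\rho$ is small in terms of them. Put $h_t:=x_t-x_*$, and assume by symmetry that $\|h_0\|=\rho$. Let $H:=A^\T A$, $R:=I-\alpha H$ and $\lambda_\pm:=(1\pm\delta^{-1/2})^2$. Note that $\alpha<2/\lambda_+<1$.

Fix $0<\nu<\lambda_-$ and $\lambda_+<\Lambda<\min\{4,2/\alpha\}$. By Proposition~\ref{prop:gauss} with $b=0$, w.h.p.\ the SFC holds with parameters $(0,r,\nu,\Lambda)$ for a constant $r>0$. We work on this event. Then $\nu I\preceq H\preceq\Lambda I$ and $\|R\|\leqslant q:=\max\{1-\alpha\nu,\alpha\Lambda-1\}<1$.

\paragraph{Step 1: Separating the effect of a sign on itself.}
Let $T_t:=\{i:u_i\langle a_i,x_t\rangle<0\}$ be the set of wrong signs, with $T_{-1}:=\emptyset$. As long as no $\langle a_i,x_t\rangle$ vanishes, we have $v_t=Hh_t+2A^\T u_{T_t}$, and so
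\begin{equation}\label{eq:h}
h_t=R^th_0-2\alpha\sum_{j=0}^{t-1}R^jA^\T u_{T_{t-1-j}} .
\end{equation}
For each of the countably many possible histories $T_0,\dots,T_{t-1}$, this formula makes $\langle a_i,x_t\rangle$ a polynomial in $A$ with nonzero linear part $\langle a_i,x_0\rangle$. So almost surely no $\langle a_i,x_t\rangle$ ever vanishes, and neither does any $u_i$.

Define $g_t:=AR^th_0$, $k_j:=\frac\alpha m\tr(AR^jA^\T)$ and $K_j:=\alpha AR^jA^\T-k_jI$. Then
\begin{equation}\label{eq:site}
Ax_t=u+g_t-2\sum_{j=0}^{t-1}k_ju_{T_{t-1-j}}-e_t,\qquad e_t:=2\sum_{j=0}^{t-1}K_ju_{T_{t-1-j}} .
\end{equation}
We have $|k_j|\leqslant2q^j$, $\|K_j\|\leqslant4q^j$, and
\begin{equation}\label{eq:ksum}
\sum_{j=0}^{t-1}k_j=\frac1m\tr(I_n-R^t)\geqslant\kappa-q^t .
\end{equation}

Apply Lemma~\ref{lem:sparse}, with parameter $j+1$, to $K_j\one_{\{\nu I\preceq H\preceq\Lambda I\}}/(4q^j)$ for each $j\geqslant0$. The failure probabilities sum to $o(1)$. By H\"older's inequality and the law of large numbers, w.h.p.\ every $S$ satisfies
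\[
\frac{|S|}m\leqslant\omega(S)^{1/5}\Big(\frac1m\sum_{i=1}^m|\sqrt m\,u_i|^{-1/2}\Big)^{4/5}\leqslant C\omega(S)^{1/5}.
\]
With $\gamma:=1/20$, we conclude that w.h.p.
\begin{equation}\label{eq:K}
\|(K_j)_{SS}\|\leqslant C\sqrt{j+1}\,q^j\,\omega(S)^\gamma\qquad\text{for all $j$ and $S$.}
\end{equation}

\paragraph{Step 2: The total mass of sign changes.}
The quadratic $\frac12\|Ax-u+2u_{T_t}\|^2$ lies above $f$ and agrees with it at $x_t$. Hence
\begin{equation}\label{eq:descent}
f(x_{t+1})\leqslant f(x_t)-\alpha(1-\alpha\Lambda/2)\|v_t\|^2 .
\end{equation}
Also $f(x_t)\leqslant\frac12\|Ah_t\|^2\leqslant2\|h_t\|^2$. So $f(x_t)\leqslant2\rho^2$ and $\|v_t\|\leqslant2\sqrt{2f(x_t)}\leqslant4\rho$ for all $t$.

Suppose $\|h_t\|\leqslant r/2$. Then $\|u_{T_t}\|\leqslant\|Ah_t\|\leqslant r$, and the SFC gives $\nu\|h_t\|^2\leqslant\|A_{T_t^c}h_t\|^2\leqslant2f(x_t)$. Thus $\|h_t\|\leqslant2\rho/\sqrt\nu$, and $\|h_{t+1}\|\leqslant\|h_t\|+4\rho\leqslant r/2$. By induction, $\|h_t\|\leqslant C\rho$ and $\omega(T_t)\leqslant C\rho^2$ for all $t$.

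We have $\alpha\|A^\T d\|^2=k_0\|d\|^2+\langle d,K_0d\rangle$ and $k_0\geqslant\alpha\nu/2$. So \eqref{eq:K} gives
\begin{equation}\label{eq:lower}
\|A^\T d\|^2\geqslant\frac\nu4\|d\|^2\qquad\text{whenever $d$ is supported on $T_t\cup T_{t+1}$ for some $t$.}
\end{equation}
For $d=u_{T_{t+1}}-u_{T_t}$, we have $2A^\T d=v_{t+1}-Rv_t$ and $\|d\|^2=\omega(T_{t+1}\triangle T_t)$. Combining \eqref{eq:descent} and \eqref{eq:lower}, we obtain for every $N\geqslant0$
\begin{equation}\label{eq:tail}
\sum_{t\geqslant N}\omega(T_{t+1}\triangle T_t)\leqslant C\sum_{t\geqslant N}\|v_t\|^2\leqslant Cf(x_N)\leqslant C\|h_N\|^2 .
\end{equation}
In particular,
\[
V:=\sum_{t\geqslant0}\omega(T_t\triangle T_{t-1})\leqslant C\rho^2 .
\]
Since $V$ is finite, $T_t$ eventually equals a fixed set $T_\infty$. By \eqref{eq:h}, $h_t$ converges to $h_\infty:=-2H^{-1}A^\T u_{T_\infty}$.

\paragraph{Step 3: A maximal inequality.}
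We next control $e_t$ at all times simultaneously. The proof is a bisection argument of the kind used for the Rademacher--Menshov inequality and for Young's integral \cite{You}.

\begin{lemma}\label{lem:max}
Suppose $\|K_{SS}\|\leqslant\beta\,\omega(S)^\gamma$ for all $S$. Then for every $W\subseteq[m]$,
\[
\sum_{i\in W}|u_i|\max_t|(Ku_{T_t})_i|\leqslant C_\gamma\beta\,(V+\omega(W))^{1+\gamma},\qquad C_\gamma:=(1-2^{-\gamma})^{-1}.
\]
\end{lemma}

\begin{proof}
For each $i\in W$, choose a time $t_i$ attaining the maximum. We form a finite list of vectors in order of time. At time $t$, first list one \emph{change} for each $i\in T_t\triangle T_{t-1}$, equal to $u_{\{i\}}$ if $i$ enters the set and to $-u_{\{i\}}$ if it leaves. Then list one \emph{reading} $\pm u_{\{i\}}$ for each $i\in W$ with $t_i=t$, signed so that its inner product with $Ku_{T_t}$ is nonnegative. An entry with index $i$ has weight $u_i^2$, so the total weight is $V+\omega(W)$.

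For a consecutive sublist $J$ of weight $w$, let $\Sigma(J)$ be the sum of $\langle p,Kd\rangle$ over all pairs in $J$ consisting of a change $d$ and a later reading $p$. For the whole list, this is the left side of the lemma. We show $|\Sigma(J)|\leqslant C_\gamma\beta w^{1+\gamma}$ by induction on the length of $J$. The empty list is trivial.

Choose an entry $o$ such that the parts $J_-$ before it and $J_+$ after it each have weight at most $w/2$. Then
\[
\Sigma(J)=\Sigma(J_-)+\Sigma(J_+)+\langle\bar p,K\bar d\rangle ,
\]
where $\bar d$ is the sum of the changes in $J_-\cup\{o\}$ and $\bar p$ is the sum of the readings in $\{o\}\cup J_+$. Each index is read at most once, and its changes alternate in sign. So $\|\bar p\|^2\leqslant w$ and $\|\bar d\|^2\leqslant w$. Both vectors are supported on the set of indices occurring in $J$, which has mass at most $w$. Therefore
\[
|\Sigma(J)|\leqslant2C_\gamma\beta(w/2)^{1+\gamma}+\beta w^{1+\gamma}=C_\gamma\beta w^{1+\gamma}.\qedhere
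\]
\end{proof}

Let $E_i:=\sup_t|e_{t,i}|$, so that $E_i\leqslant2\sum_j\max_t|(K_ju_{T_t})_i|$. Lemma~\ref{lem:max} and \eqref{eq:K} give
\begin{equation}\label{eq:E}
\sum_{i\in W}|u_i|E_i\leqslant C(V+\omega(W))^{1+\gamma}\qquad\text{for all }W\subseteq[m].
\end{equation}

\paragraph{Step 4: The signs reversed by the initial error.}
Put $\zeta:=(2/\delta-1)/5$, so that $\zeta<1$ and $2\kappa\geqslant1+4\zeta$ for large $n$. Put $C_0:=4/(1-q)$, so that $2\sum_j|k_j|\leqslant C_0$. Fix $t_0\geqslant1$ with $2q^{t_0}\leqslant\zeta$. Define
\begin{align*}
B&:=\{i:|u_i|\leqslant2\sup\nolimits_t|g_{t,i}|\},\\
B'&:=\{i:g_{t,i}/u_i\leqslant\zeta\text{ for all }t,\text{ and }g_{t,i}/u_i\leqslant-C_0-2\text{ for }1\leqslant t\leqslant t_0\}.
\end{align*}
Note that $B'\subseteq B$.

\begin{lemma}\label{lem:free}
W.h.p., $\omega(B)\leqslant C\rho^3$ and $\omega(B')\geqslant c\rho^3$.
\end{lemma}

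\begin{proof}
Passing to subsequences, we may assume $\langle x_*,h_0\rangle/\rho\to\cos\theta$. Our constants will not depend on $\theta$. The spectral distribution of $H$ tends to the Marchenko--Pastur law \cite{MP}, which has mean one and a positive density on $(\lambda_-,\lambda_+)$. Let $\pi$ be this law weighted by $\lambda$, and put $\chi(\lambda):=1-\alpha\lambda$. Since the law of $H$ is orthogonally invariant, we have in probability
\[
\|u\|^2\to1,\qquad\frac{\langle u,g_t\rangle}\rho\to p^0_t:=\cos\theta\int\chi^t\,d\pi,\qquad\frac{\langle g_t,g_{t'}\rangle}{\rho^2}\to\int\chi^{t+t'}d\pi .
\]
Let $X$ and $Y$ be independent isonormal Gaussian processes on $L^2(\pi)$. The limits above are the covariances of
\[
U:=X(1),\qquad\Gamma_t:=\cos\theta\,X(\chi^t)+\sin\theta\,Y(\chi^t).
\]

Fix $N$, and let $Q$ be the Gram matrix of the columns of $[u,g_0/\rho,\dots,g_N/\rho]$. Left multiplication of $A$ by an orthogonal matrix preserves both its law and $H$. So this matrix of columns has the law of $G(G^\T G)^{-1/2}Q^{1/2}$, where $G$ is an independent $m\times(N+2)$ standard Gaussian matrix. Also $G^\T G/m\to I$, and both $\sum_{t>N}\|g_t/\rho\|^2$ and $\sum_{t>N}\E\Gamma_t^2$ are at most $Cq^{2N}$. It follows that the empirical law of the $m$ points $\sqrt m\,(u_i,(g_{t,i}/\rho)_{t\geqslant0})\in\R\times\ell^2$ converges weakly, in probability, to the law of $(U,\Gamma)$.

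Write $\Gamma=Up^0+\Gamma'$. Then $\|p^0\|\leqslant C$, and $\Gamma'$ is independent of $U$. Explicitly, $\Gamma'=\cos\theta\,\Gamma^X+\sin\theta\,\Gamma^Y$, where $\Gamma^X_t:=X(\chi^t-\int\chi^td\pi)$ and $\Gamma^Y_t:=Y(\chi^t)$.

The points with $i\in B$ lie in the closed set $\{|U|\leqslant2\rho\|\Gamma\|\}$. For small $\rho$, we have $|U|\leqslant4\rho\|\Gamma'\|$ on this set, and
\[
\E\big[U^2\one_{\{|U|\leqslant4\rho\|\Gamma'\|\}}\big]\leqslant(4\rho)^3\,\E\|\Gamma'\|^3\leqslant C\rho^3 .
\]
The variables $mu_i^2$ are i.i.d.\ and integrable, so truncation and the portmanteau theorem give the bound on $\omega(B)$.

For $B'$, choose disjoint intervals $J_1$ and $J_2$ in $(\lambda_-,\lambda_+)$ on which $\chi>0$, with $J_1$ to the left of $J_2$. This is possible because $\alpha\lambda_-<1$. Let
\[
\varphi:=\frac{\one_{J_1}}{\pi(J_1)}-\frac{\one_{J_2}}{\pi(J_2)},\qquad p_t:=C_1\int\varphi\chi^t\,d\pi .
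\]
Then $p_0=0$, and $p_t>0$ for $t\geqslant1$ because $\chi$ is decreasing. Choose the constant $C_1>0$ so that $p_t\geqslant2C_0+5$ for $1\leqslant t\leqslant t_0$. Consider the open set
\[
\mathcal O:=\{\rho<U<2\rho,\ \|\Gamma+p\|<\zeta\}.
\]
On $\mathcal O$, the ratio $\rho\Gamma_t/U$ is at most $\zeta$ for all $t$, and at most $-C_0-2$ for $1\leqslant t\leqslant t_0$. So each index whose point lies in $\mathcal O$ belongs to $B'$ and has $u_i^2\geqslant\rho^2/m$. By the portmanteau theorem, it suffices to prove $\Pro(\mathcal O)\geqslant c\rho$.

For small $\rho$, independence gives $\Pro(\mathcal O)\geqslant c\rho\,\Pro(\|\Gamma'+p\|<\zeta/2)$. Shifting $(X,Y)$ by $C_1(\varphi\cos\theta,\varphi\sin\theta)$ shifts $\Gamma'$ by $p$, since $\int\varphi\,d\pi=0$. The Cameron--Martin formula implies that a shift of norm $a$ multiplies the Gaussian measure of a symmetric set by at least $e^{-a^2/2}$ \cite{Bog}. Hence
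\[
\Pro(\|\Gamma'+p\|<\zeta/2)\geqslant e^{-C_1^2\|\varphi\|^2/2}\,\Pro(\|\Gamma^X\|<\zeta/4)\,\Pro(\|\Gamma^Y\|<\zeta/4).
\]
The right side does not depend on $\theta$ or $\rho$. It is positive, because a centered Gaussian vector in $\ell^2$ gives positive probability to every ball around the origin \cite{Bog}.
\end{proof}

\paragraph{Step 5: The upper bound.}
Let $F:=\bigcup_tT_t$, so that $\omega(F)\leqslant V$. Take $i\in F$, and let $t$ be the first time with $i\in T_t$. The sum involving $k_j$ in \eqref{eq:site} vanishes in coordinate $i$, and so $|u_i|\leqslant|g_{t,i}|+E_i$. Thus $i\in B$ or $|u_i|\leqslant2E_i$. By \eqref{eq:E} and Lemma~\ref{lem:free},
\begin{equation}\label{eq:F}
\omega(F)\leqslant C\rho^3+CV^{1+\gamma}.
\end{equation}
By \eqref{eq:h}, we also have $\|h_t\|\leqslant q^t\rho+C\omega(F)^{1/2}$. Let $N$ be the least integer with $q^{2N}\leqslant\rho$. Then \eqref{eq:tail} and \eqref{eq:F} give
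\[
V\leqslant(N+1)\omega(F)+C\|h_N\|^2\leqslant C\log(1/\rho)\,(\rho^3+V^{1+\gamma}).
\]
We already know that $V^\gamma\leqslant C\rho^{2\gamma}$. For small $\rho$ the last term can therefore be absorbed on the left, which yields
\begin{equation}\label{eq:V}
V\leqslant C\rho^3\log(1/\rho).
\end{equation}
Returning to \eqref{eq:F}, we get $\omega(F)\leqslant C\rho^3$. Hence $\|h_\infty\|\leqslant C\rho^{3/2}$.

\paragraph{Step 6: The lower bound.}
Let $i\in B'$ satisfy $E_i\leqslant\zeta|u_i|$. We claim that $i\in T_t$ for all $t\geqslant1$. By \eqref{eq:site},
\[
\frac{\langle a_i,x_t\rangle}{u_i}\leqslant1+\frac{g_{t,i}}{u_i}-2\sum_{j=0}^{t-1}k_j\one_{\{i\in T_{t-1-j}\}}+\zeta .
\]
For $1\leqslant t\leqslant t_0$, the right side is at most $1-(C_0+2)+C_0+\zeta<0$. Now let $t>t_0$, and suppose $i\in T_1\cap\dots\cap T_{t-1}$. The sum then runs over all $j\leqslant t-2$ or over all $j\leqslant t-1$. By \eqref{eq:ksum}, twice the sum is at least $2\kappa-2q^{t_0}\geqslant1+3\zeta$. So the right side is at most $-\zeta$, and the claim follows by induction.

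Every $i\in B'\setminus T_\infty$ therefore has $u_i^2\leqslant|u_i|E_i/\zeta$. By \eqref{eq:E}, \eqref{eq:V} and Lemma~\ref{lem:free}, for small $\rho$,
\[
\omega(T_\infty)\geqslant c\rho^3-C\big(\rho^3\log(1/\rho)\big)^{1+\gamma}\geqslant c\rho^3/2 .
\]
Finally, $\|H\|\leqslant4$ and \eqref{eq:lower} give $\|h_\infty\|\geqslant\frac12\|A^\T u_{T_\infty}\|\geqslant c'\rho^{3/2}$. Since $\|h_\infty\|<1$, it equals $\dist(x_\infty,x_*)$. This proves Theorem~\ref{thm:stall}. \qed

\end{document}
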